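# The Price of Approximate Sparsity in Matrix Completion under Sparse Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves lower bounds, with matching upper bounds, for noisy completion of a matrix $X^*=D^*A^*$ when exact sparsity of $A^*$ is relaxed, either in the model or in the penalty. When the columns of $A^*$ lie in a weak-$\ell_p$ ball, we determine the minimax squared error for wide matrices up to constant factors, under Gaussian, Laplace, Poisson and one-bit observations. The error is the sum of a noise term and a sampling term, which have different exponents. It follows that the bounds stated by Soni, Jain, Haupt and Gonella for $p=1$ cannot hold for any estimator. It also follows that their bounds can be improved polynomially under Laplace noise and under small Gaussian noise. We then answer their question about replacing the $\ell_0$ penalty by an $\ell_1$ penalty. We construct matrices with $k$-sparse coefficient columns on which the $\ell_p$ penalty needs about $k^{2/(2-p)}$ observations per column, even when the dictionary is optimized globally and may be much larger than the true one. This exponent is sharp, so the $\ell_1$ penalty can square the sample requirement.

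**Index Terms:** Matrix completion, dictionary learning, minimax lower bounds, weak-$\ell_p$ balls.

## I. Introduction

Matrix completion asks for an estimate of $X^*\in\mathbb R^{n_1\times n_2}$ from noisy values of about $m$ of its entries. The task is feasible only when $X^*$ has structure, and that structure determines how many observations each column needs. A matrix known only to have rank $r$ needs about $r$ per column. Dictionary learning and subspace clustering suggest a stronger assumption, the *sparse factor model*. Here $X^*=D^*A^*$ for an unknown dictionary $D^*$ with $r$ bounded columns (atoms) and an unknown sparse coefficient matrix $A^*$.

Soni, Jain, Haupt and Gonella [1] analyzed $\ell_0$-penalized maximum likelihood for this model. Write $s=m/n_2$ and $n=n_1\vee n_2$. They showed that for wide matrices with $k$ nonzero coefficients per column, $s$ of order $k\log n$ suffices. They also considered *approximately sparse* factors, whose columns lie in a weak-$\ell_p$ ball of radius $A_{\max}$ with $p\le1$. For Gaussian noise they state the per-element error bound

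$$
O\Big(A_{\max}^2\,s^{-(1-p/2)}+(\sigma^2+X_{\max}^2)\Big(\frac{n_1r}{m}+s^{-(1-p/2)}\Big)\log n\Big),\tag{1}
$$

where $X_{\max}$ bounds the entries of $X^*$. Their Poisson and one-bit bounds have the same exponent. Their Laplace bound has the smaller exponent $1-p$ and requires $p\le1/2$. They ask for lower bounds, and they ask whether an $\ell_1$ penalty would lead to substantially different results.

### A. Our Contributions

Theorem II.1 determines the minimax risk for approximately sparse factors. For wide matrices with $s\le\sqrt r$, the risk is of order

$$
\min\Big\{X_{\max}^2,\ \ A_*^p\Big(\frac{\sigma^2\log r}{s}\Big)^{1-p/2}+X_{\max}^2\Big(\frac{A_*}{X_{\max}}\Big)^{\frac{2p}{2-p}}\frac{\log r}{s}\Big\},\tag{2}
$$

where $A_*=A_{\max}$ for $p<1$ and $A_*=A_{\max}\log r$ for $p=1$. The exponent $1-p/2$ is therefore optimal in all four noise models, but it governs only the noise term. The cost of the missing entries decays like $1/s$. The extra logarithm at $p=1$ contradicts (1).

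Theorem IV.1 shows that an $\ell_p$ penalty can pay the full price of approximate sparsity even when $A^*$ is exactly $k$-sparse. Its worst-case sample requirement per column has exponent $2/(2-p)$ in $k$.

### B. Connections with Existing Works

The closest lower bounds are those of Sambasivan and Haupt [2], which match [1] up to a logarithm for exactly sparse factors when noise and amplitudes are comparable. Klopp, Lu, Tsybakov and Zhou [3] treat exactly sparse dictionary models within a broader framework. Neither work covers approximately sparse factors.

For a known dictionary and a strong $\ell_p$ ball, the noise term in (2) is a familiar regression rate [4], [5]. In the Gaussian sequence model, weak and strong balls have the same rate [6], whereas here they differ at $p=1$. For convex classes such as the $\ell_1$ ball, bounds that improve to $1/s$ at small noise are known as optimistic rates [7]. Our result gives the sharp form of that effect for the nonconvex weak-$\ell_p$ classes, with an unknown dictionary.

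Lower bounds for separable penalties with a fixed design appear in [8], and for the Lasso after a change of basis in [9]. Conditional $k$-versus-$k^2$ gaps for regression with unknown covariance appear in [10], [11]. Kelner, Koehler, Meka and Rohatgi [12] show that adding atoms can repair the Lasso, and ask how many are needed. A learned dictionary can make such repairs, so our example must withstand them. On the positive side, Hazan and Ma [13] show that coefficient columns of $\ell_1$ norm $k$ can be handled with roughly $k^2$ samples per column.

Our proofs use Maurey's random rounding [14], Kashin-type embeddings [15], the Li–Barron inequality [16], exponentiated gradient [17], exponential weighting with online-to-batch conversion [18], and the tensorization argument from hypercontractivity [19].

### C. Outline

Section II states the general minimax result, and Section III specializes it to four noise models. Section IV treats $\ell_p$ penalties. Section V discusses what remains open. Proofs are in the appendix.

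### D. Preliminaries

We write $a\in w\ell_p(R)$ if the $l$-th largest magnitude in $a$ is at most $Rl^{-1/p}$ for every $l$. For a matrix $M$, let $\|M\|_{\max}$ be its largest absolute entry, and let $\|M\|_S^2$ be the sum of its squared entries over $S$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity. Recall that $-2\log\mathrm{Aff}\le\mathrm{KL}$ and $\int dP\wedge dQ\ge\mathrm{Aff}^2/2$.

The *random rounding* of $a\in\mathbb R$ at step $\theta$ is the integer $z\in\{\lfloor a/\theta\rfloor,\lceil a/\theta\rceil\}$ with mean $a/\theta$. It satisfies

$$
\mathbb E|z|=|a|/\theta,\qquad \mathrm{Var}(z)\le\Pr(z\ne0)=\min\{1,|a|/\theta\}.\tag{3}
$$

Matrices are rounded independently in each entry.

## II. Problem Statement, Approach, and a General Minimax Result

Fix $0<p\le1$ and a closed interval $I$ with $[X_{\max}/2,X_{\max}]\subseteq I\subseteq[-X_{\max},X_{\max}]$. Let $\mathcal X_p$ be the set of matrices $DA$ with entries in $I$, where $D\in[-1,1]^{n_1\times r}$ and every column of $A\in\mathbb R^{r\times n_2}$ lies in $w\ell_p(A_{\max})$. (In [1] the entry bound is written $X_{\max}/2$, which changes only constants.)

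Each entry belongs to the sample set $S$ independently with probability $\gamma=m/(n_1n_2)$. For $(i,j)\in S$ we observe independent variables $Y_{ij}\sim P_{X^*_{ij}}$. Call the observation model *$(\sigma,\kappa)$-regular* if, for all $x,y\in I$,

$$
\frac{(x-y)^2}{\kappa\sigma^2}\le-2\log\mathrm{Aff}(P_x,P_y),\qquad \mathrm{KL}(P_x\|P_y)\le\frac{\kappa(x-y)^2}{\sigma^2}.
$$

The minimax risk is

$$
R^*=\inf_{\widehat X}\sup_{X^*\in\mathcal X_p}\frac{\mathbb E\|\widehat X-X^*\|_F^2}{n_1n_2}.
$$

For $K\in[r]=\{1,\dots,r\}$, define

$$
d_K=K\log\frac{er}{K},\qquad
\epsilon_K=\begin{cases}A_{\max}K^{1/2-1/p},&p<1,\\ A_{\max}K^{-1/2}\log(er/K),&p=1,\end{cases}\qquad
\bar\epsilon_K=\epsilon_K\wedge X_{\max}.
$$

The costs of the coefficients and of the dictionary will be, respectively,

$$
\Phi=\max_{K\in[r]}\min\Big\{\bar\epsilon_K^2,\ (\sigma^2+\bar\epsilon_K^2)\frac{d_K}{s}\Big\},\qquad
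\Psi=\min\Big\{X_{\max}^2,\ (\sigma^2+X_{\max}^2)\frac{n_1r}{m}\Big\}.
$$

Put $\Lambda=\log(3rmA_{\max}/X_{\max})$, which is $O(\log n)$ under the assumptions of [1]. In the next theorem and its proof, $c$, $C$ and the constants in $\asymp$ depend only on $p$ and $\kappa$.

**Theorem II.1.** *There is an absolute constant $r_0$ for which the following holds. Suppose the model is $(\sigma,\kappa)$-regular, $r_0\le r\le n_2$, $A_{\max}\ge X_{\max}$, and $1\le s\le\min\{r,n_1/2\}$. Then*

$$
c\,(\Phi+\Psi)\le R^*\le C\,(\Phi+\Lambda\Psi).
$$

*If $n_2\ge n_1r\Lambda$, then $R^*\asymp\Phi$. If in addition $s\le\sqrt r$, then $R^*$ has the order given in (2).*

The lower bound comes from a dictionary under which a weak-$\ell_p$ column can take arbitrary values of order $\epsilon_K$ at about $d_K$ prescribed positions. At $p=1$ this dictionary repeats each atom many times, so that the harmonic tail of the coefficients adds up.

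The oracle inequality of [1] charges $\sigma^2+X_{\max}^2$ for every coefficient retained, which is too much when $\sigma$ is small. Our estimator separates the two costs. It first denoises the observed entries, paying $\sigma^2$ per unit of complexity. It then feeds the denoised values to an online predictor, which pays $X_{\max}^2$ per unit but needs only a much coarser description of $A^*$.

## III. Implications for Specific Noise Models

Throughout this section the parameters satisfy the conditions of Theorem II.1.

### A. Additive Gaussian Noise

Here $\mathrm{KL}=(x-y)^2/(2\sigma^2)$ and $-2\log\mathrm{Aff}=(x-y)^2/(4\sigma^2)$, so we may take $\kappa=4$.

**Corollary III.1.** *For Gaussian noise of variance $\sigma^2$, Theorem II.1 holds with constants depending only on $p$.*

For example, take $p<1$ and $A_{\max}=X_{\max}=1$ in (2). As $\sigma\to0$ the risk falls to order $(\log r)/s$, while (1) stays at order $s^{-(1-p/2)}\log n$.

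### B. Additive Laplace Noise

For the density $(\tau/2)e^{-\tau|w|}$, put $u=\tau|x-y|\le2\tau X_{\max}$. Then

$$
\mathrm{KL}=u-1+e^{-u}\le\frac{u^2}2,\qquad -2\log\mathrm{Aff}=u-2\log\Big(1+\frac u2\Big)\ge\frac{u^2}{4(1+\tau X_{\max})}.
$$

**Corollary III.2.** *For Laplace noise, Theorem II.1 holds with $\sigma=1/\tau$ and constants depending only on $p$ and an upper bound for $\tau X_{\max}$.*

Thus the heavier tails do not change the exponent. At $p=1/3$, the example discussed in [1], the correct Laplace exponent is $5/6$ rather than $2/3$.

### C. Poisson-distributed Observations

Here $\mathrm{KL}\le(x-y)^2/y$ and $-2\log\mathrm{Aff}=(\sqrt x-\sqrt y)^2$. The model is $(\sqrt{X_{\max}},8)$-regular on $[X_{\max}/2,X_{\max}]$, which gives the lower bound. For the upper bound, add an independent Poisson$(X_{\max})$ variable to each observation. The resulting model is $(\sqrt{X_{\max}},8)$-regular on all of $[0,X_{\max}]$.

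**Corollary III.3.** *For Poisson observations and $I=[X_{\min},X_{\max}]$ with $0\le X_{\min}\le X_{\max}/2$, the conclusions of Theorem II.1 hold with $\sigma^2=X_{\max}$ and constants depending only on $p$.*

The factor $1/X_{\min}$ in [1] is therefore unnecessary, as is known for low-rank matrices [20].

### D. One-bit Observations

Let $\Pr(Y_{ij}=1)=F(X^*_{ij})$, where $F$ has density $f$. With extrema taken over $I$, set

$$
c_F=\sup f^2\cdot\sup\frac1{F(1-F)},\qquad c_F'=\inf\frac{f^2}{F(1-F)}.
$$

Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}\le c_F(x-y)^2$. With $\phi=\arcsin\sqrt F$, the affinity is $\cos(\phi(x)-\phi(y))$. Hence $-2\log\mathrm{Aff}\ge(\phi(x)-\phi(y))^2\ge c_F'(x-y)^2/4$.

**Corollary III.4.** *If $c_F<\infty$ and $c'_F>0$, Theorem II.1 holds with $\sigma^2=1/c_F'$ and constants depending only on $p$ and $c_F/c_F'$.*

### E. The Endpoint $p=1$

**Corollary III.5.** *Let $p=1$, $n_1=r$, $n_2=r^3$, $s=\lfloor\sqrt r\rfloor$, $I=[1/2,1]$ and $A_{\max}=\sqrt{\log r}$. Under standard Gaussian noise, Poisson observations, or logistic one-bit observations,*

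$$
R^*\asymp\frac{\log^2 r}{\sqrt s}\qquad\text{as } r\to\infty.
$$

This follows by substitution in (2). For the same parameters, the approximately sparse parts of Corollaries III.1, III.3 and III.4 of [1] assert an error of $O(\log r/\sqrt s)$. No estimator achieves this.

The gap is in the proof of Corollary III.1 of [1], which bounds $|\langle d,v\rangle|$ by $\|v\|_2$ for a row $d$ with $\|d\|_\infty\le1$. In general only $\|v\|_1$ is a valid bound. The exactly sparse results of [1] do not use this step.

## IV. Relaxing the Penalty

For $0\le p\le1$ write $\|A\|_p^p=\sum_{l,j}|A_{lj}|^p$, read as the number of nonzero entries when $p=0$. Consider $\widehat X=\widehat D\widehat A$, where $(\widehat D,\widehat A)$ is a global solution of

$$
\min\ \mathcal L\big((DA)_S\big)+\lambda\|A\|_p^p\quad\text{over}\quad D\in[-1,1]^{n_1\times r'},\ \ A\in[-1,1]^{r'\times n_2},\ \ \|DA\|_{\max}\le1.\tag{4}
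$$

The loss $\mathcal L$ is any real-valued function of the fitted values on $S$, and it may depend on the data. The cases $p=0$ and $p=1$ are the two programs compared in [1, Sec. V-B]. We also let the fitted dictionary size $r'$ exceed $r$.

**Theorem IV.1.** *Fix $\delta\in(0,1)$ and $\nu\ge0$. There is an integer $\beta\ge4$ such that, for every large power of two $k$, there is a matrix $X^*=D^*A^*$ with*

$$
n_1=r=k^\beta,\qquad r^2\le n_2\le2r^2,\qquad \|D^*\|_{\max},\|X^*\|_{\max}\le\tfrac12,
$$

*in which every column of $A^*$ has $k$ nonzero entries, all $\pm1$. For each $p\in[0,1]$, the following hold with probability tending to one as $k\to\infty$.*

*(a) Suppose $s\le k^{(2-\delta)/(2-p)}$. Then, simultaneously for all $\mathcal L$, all $\lambda>0$ and all $r\le r'\le k^\nu r$, every solution of (4) satisfies*

$$
\|\widehat X-X^*\|_F^2\ge(1-o(1))\|X^*\|_F^2.
$$

*(b) Suppose $s\ge k^{(2+\delta)/(2-p)}$, the noise is standard Gaussian, $\mathcal L$ is the sum of squared residuals, $r'=r$ and $\lambda=sk^{-1-\delta/20}$. Then every solution of (4) satisfies*

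$$
\|\widehat X-X^*\|_F^2=o(1)\,\|X^*\|_F^2.
$$

Thus for $k^{1+\delta/2}\le s\le k^{2-\delta}$, the $\ell_0$ penalty recovers $X^*$, while the $\ell_1$ penalty is asymptotically no better than the zero matrix. The failure persists with noiseless data and with the best $\lambda$ chosen in hindsight. Taking $\nu=3$ already covers every enlarged dictionary that has fewer than $m$ entries.

The proof of (b) gives vanishing per-element error for every feasible matrix of these dimensions with $k$-sparse coefficient columns, so the exponent cannot be raised. It also agrees with (2). A $k$-sparse sign vector lies in $w\ell_p(k^{1/p})$, and at this radius the sampling term is $k^{2/(2-p)}/s$ up to logarithms.

## V. Discussion and Conclusions

### A. Remaining Gaps in the Minimax Rate

Theorem II.1 is sharp up to constants in the coefficient term, but it retains a logarithm in the dictionary term. It covers $s\le r$, the range in which low rank alone is insufficient. We have not determined the sharp dependence on $\tau X_{\max}$ or $c_F/c_F'$. Like the estimator of [1], ours does not run in polynomial time.

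### B. Convexification

The experiments in [1] found similar performance for the $\ell_0$ and $\ell_1$ penalties on random factors. Theorem IV.1 shows that this does not extend to the whole model. In our example $k$ is a small power of $r$, and it would be interesting to know how large that power can be. The theorem concerns the programs (4) and is not a lower bound for all efficient algorithms.

## Appendix

### A. Proof of Theorem II.1: Lower Bound

We use the following lemma, proved in Appendix D.

**Lemma A.1.** *For $r\ge r_0$ and $K\in[r]$, there are an integer $d\ge c\,d_K$ and a matrix $U\in[-1,1]^{d\times(r-1)}$ such that every vector in $[-c\epsilon_K,c\epsilon_K]^d$ equals $Ua$ for some $a\in w\ell_p(2^{-1/p}A_{\max})$.*

*1) A hypercube bound.* Put $x_0=3X_{\max}/4$, take $0<\epsilon\le X_{\max}/4$, and set $g=\min\{1,2\kappa\epsilon^2/\sigma^2\}$. Regularity gives $1-\mathrm{Aff}(P_{x_0-\epsilon},P_{x_0+\epsilon})\le g$.

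Fix $M$ disjoint blocks of $t\le1/(\gamma g)$ entries each. Suppose $\mathcal X_p$ contains all $2^M$ matrices that equal $x_0\pm\epsilon$ on each block, with one sign per block, and equal $x_0$ elsewhere. Following Assouad's method, give the signs the uniform prior.

Condition on all signs but one. Since $\gamma\le1/2$, the two remaining data laws have affinity at least $(1-\gamma g)^t\ge4^{-\gamma gt}\ge1/4$. Their overlap is therefore at least $1/32$. The squared distances from any number to $x_0-\epsilon$ and $x_0+\epsilon$ sum to at least $2\epsilon^2$. So every entry in the block has Bayes risk at least $\epsilon^2/32$, and

$$
R^*\ge\frac{\epsilon^2Mt}{32\,n_1n_2}.\tag{5}
$$

*2) The coefficient term.* Take $U$ from Lemma A.1 and $\epsilon=c\bar\epsilon_K$ with $c\le1/4$. Put $d'=d\wedge n_1$ and $t=\lfloor\min\{n_1/d',1/(\gamma g)\}\rfloor\ge1$. Form $D$ by repeating each of $d'$ rows of $U$ exactly $t$ times, padding with zero rows, and appending an all-ones atom with coefficient $x_0$.

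Appending $x_0\le A_{\max}$ to a vector in $w\ell_p(2^{-1/p}A_{\max})$ gives a vector in $w\ell_p(A_{\max})$. Each column of the matrix can therefore choose its $d'$ signs freely. Applying (5) with $M=n_2d'$, and using $n_1\ge sg$, gives

$$
R^*\ge\frac{\epsilon^2}{64}\min\Big\{1,\frac{d}{sg}\Big\}.
$$

Since $\epsilon^2/g=\max\{\epsilon^2,\sigma^2/(2\kappa)\}$, maximizing over $K$ yields $R^*\ge c\Phi$.

*3) The dictionary term.* Take $\epsilon=X_{\max}/4$ and $t=\lfloor\min\{n_2/(r-1),1/(\gamma g)\}\rfloor$. Let $r-1$ atoms have arbitrary entries in $\{1/2,1\}$, and assign $t$ columns to each, with coefficient $X_{\max}$. The remaining columns use an all-ones atom with coefficient $x_0$. Now (5) with $M=n_1(r-1)$ gives $R^*\ge c\Psi$.

### B. Proof of Theorem II.1: Upper Bound

For $K,J\in[r]$, put

$$
V_K=\epsilon_K^2+\frac{\sigma^2d_K}{s}+(\sigma^2+X_{\max}^2)\frac{n_1r\Lambda}{m},\qquad W_J=(X_{\max}^2+\epsilon_J^2)\frac{d_J}{s}.
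$$

We first prove that $R^*\le C(V_K+W_J)$, and then choose $K$ and $J$.

*1) Codes.* Let $\theta_K=\epsilon_K/\sqrt K$. Every $a\in w\ell_p(A_{\max})$ satisfies

$$
\sum_{l}\min\{1,|a_l|/\theta_K\}\le2\sum_l\log(1+|a_l|/\theta_K)\le CK.\tag{6}
$$

For $p<1$, the sum of logarithms is at most $K\int_0^\infty\log(1+u^{-1/p})\,du$, and the integral is finite. For $p=1$, put $\ell=\log(er/K)$ and $h=K/\ell$. The sum is then at most

$$
\int_0^r\log(1+h/u)\,du\le h\big(1+\log(2r/h)\big)=h(\ell+\log2\ell)\le2K.
$$

Let $\mathcal D$ consist of the matrices in $[-1,1]^{n_1\times r}$ whose entries are multiples of $X_{\max}/(rA_{\max}\sqrt m)$. Then $\log|\mathcal D|\le n_1r\Lambda$, and some $D'\in\mathcal D$ satisfies

$$
\|D'A^*-X^*\|_{\max}\le X_{\max}/\sqrt m.\tag{7}
$$

With $\rho=K/(2r)$, define a probability on the integers by $w(0)=1-\rho$ and $w(z)=\rho/(2|z|(|z|+1))$ for $z\ne0$. For $D\in\mathcal D$ and an integer matrix $Z$ with $\|Z\|_{\max}\le1+A_{\max}/\theta_K$, set

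$$
\mathrm{pen}_K(D,Z)=\log|\mathcal D|-\sum_{l,j}\log w(Z_{lj}).
$$

Then $\sum e^{-\mathrm{pen}_K}\le1$. A column $z$ of $Z$ contributes at most $K+C\log(er/K)\sum_l\log(1+|z_l|)$. If $Z$ is $A^*/\theta_K$ rounded toward zero, (6) therefore gives

$$
\mathrm{pen}_K(D',Z)\le n_1r\Lambda+Cn_2d_K.\tag{8}
$$

By (3) and Jensen's inequality, (8) also holds in expectation when $Z$ is the random rounding of $A^*$.

*2) Denoising the observed entries.* Order all entries uniformly at random as $e_1,e_2,\dots$, attach an independent observation to each, and let $S_t=\{e_1,\dots,e_t\}$. We may regard $S$ as an initial segment whose binomial length is independent of everything else. Put $T=\lceil m/4\rceil$. We analyze an estimator that uses the first $2T$ observations, and handle the event $|S|<2T$ in step 4.

For each pair $(D,Z)$, form a candidate by clipping the entries of $\theta_KDZ$ to $I$. Let $G^{(t)}$ be the candidate minimizing the negative log-likelihood on $S_t$ plus $2\,\mathrm{pen}_K$, with ties broken in a fixed order.

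We use the Li–Barron inequality [16]. For a finite family of laws $Q$ with $\sum e^{-\mathrm{pen}(Q)}\le1$ and data from $Q^*$, it states that this penalized estimator $\widehat Q$ satisfies

$$
\mathbb E[-2\log\mathrm{Aff}(\widehat Q,Q^*)]\le\min_Q\{\mathrm{KL}(Q^*\|Q)+2\,\mathrm{pen}(Q)\}.
$$

Apply it conditionally on $S_t$, and bound the minimum by the average over $(D',Z)$, where $Z$ is the random rounding of $A^*$. By (3) and (6), each entry of $\theta_KD'Z$ has variance at most $CK\theta_K^2=C\epsilon_K^2$. Clipping cannot increase the error. Regularity, (7) and (8) now give

$$
\mathbb E\|G^{(t)}-X^*\|_{S_t}^2\le CtV_K\qquad(t\ge T).\tag{9}
$$

The matrix $G^{(t)}$ does not depend on the order within $S_t$, and $e_t$ is uniform in $S_t$ given the unordered data. Hence the denoised value $y_t=G^{(t)}_{e_t}\in I$ satisfies

$$
\mathbb E(y_t-X^*_{e_t})^2\le CV_K.\tag{10}
$$

Note that $y_t$ depends only on the first $t$ observations.

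*3) Predicting the denoised values.* We predict $y_t$ from $e_t$ and the past, for $T<t\le2T$. Each pair $(D,Z)$ in the code at level $J$ defines an expert. Let $B=C_1J\theta_J$, where $C_1\ge1$ is the constant in (6).

The expert keeps a probability vector $\pi_j\in\mathbb R^{2r}$ for each column, initially uniform. At $e_t=(i,j)$ it sets $f=B(D_{i\cdot},-D_{i\cdot})$ and predicts $\theta_J(DZ)_{ij}+\langle\pi_j,f\rangle$. Let $\Delta$ be this prediction minus $y_t$. The expert then makes the exponentiated gradient update $\pi_j^+(l)\propto\pi_j(l)e^{-\Delta f_l/B^2}$.

Let $\Delta^*$ be the error that a fixed probability vector $\pi_j^*$ would have made. Hoeffding's lemma gives

$$
B^2\big[\mathrm{KL}(\pi_j^*\|\pi_j)-\mathrm{KL}(\pi_j^*\|\pi_j^+)\big]\ge\Delta(\Delta-\Delta^*)-\frac{\Delta^2}2\ge\frac{\Delta^2}4-(\Delta^*)^2.\tag{11}
$$

Consider the expert $(D',Z)$, where $Z$ is $A^*/\theta_J$ rounded toward zero. By (6), column $j$ of $A^*-\theta_JZ$ is a vector $v$ with $\|v\|_\infty\le\theta_J$ and $\|v\|_1\le B$. Take $\pi_j^*=(v_+,v_-)/B$, with the remaining mass spread uniformly. This choice predicts $(D'A^*)_{ij}$ exactly. Its entries are at most $1/J+1/(2r)$, so its divergence from the uniform vector is at most $\log(1+2r/J)$. Summing (11), the total squared loss of this expert is at most

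$$
4\sum_t\big((D'A^*)_{e_t}-y_t\big)^2+Cn_2\epsilon_J^2d_J.
$$

Clip the experts' outputs to $I$, which cannot increase their losses. Combine them by exponential weights, with prior proportional to $e^{-\mathrm{pen}_J}$. Squared loss on $I$ is $1/(8X_{\max}^2)$-exp-concave, so the combined loss exceeds that of any expert by at most $8X_{\max}^2\,\mathrm{pen}_J$ [18, Sec. 3.3].

Let $F^{(t)}$ be the matrix of combined predictions, one for each possible location, before round $t$. The last two loss bounds, together with (7), (8) and (10), give

$$
\frac1T\sum_{t=T+1}^{2T}\mathbb E\big(F^{(t)}_{e_t}-X^*_{e_t}\big)^2\le C(V_K+W_J).\tag{12}
$$

*4) The estimator.* Let $\widehat X^{(t)}$ equal $G^{(t-1)}$ on $S_{t-1}$ and $F^{(t)}$ elsewhere. Given the past, $e_t$ is uniform outside $S_{t-1}$. By (9), (12) and convexity, the average of $\widehat X^{(t)}$ over $T<t\le2T$ has per-element risk at most $C(V_K+W_J)$. If $|S|<2T$, output zero instead. This adds at most $X_{\max}^2e^{-cm}\le CV_K$ to the risk.

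*5) Choosing $K$ and $J$.* Since $R^*\le X_{\max}^2$, we may assume $\Phi,\Psi<X_{\max}^2$. The sequences satisfy $\epsilon_1\ge X_{\max}$, $\epsilon_{K+1}\le\epsilon_K\le C\epsilon_{K+1}$, $d_{K+1}\le2d_K$ and $d_r=r\ge s$.

Let $J$ be the last index with $\epsilon_J\ge X_{\max}$. Then $\Phi\ge X_{\max}^2\min\{1,d_J/s\}$, which forces $d_J<s$ and $J<r$. Hence $\epsilon_J\le CX_{\max}$ and $W_J\le C\Phi$.

Let $K$ be the first index with $\epsilon_K^2\le\sigma^2d_K/s$ or $d_K\ge s$. Then $\Phi\ge\bar\epsilon_K^2$, so $\epsilon_K^2\le\Phi$ and $K>1$. Moreover,

$$
\sigma^2d_K/s\le2\sigma^2d_{K-1}/s<2\epsilon_{K-1}^2\le C\Phi.
$$

This proves $R^*\le C(\Phi+\Lambda\Psi)$. If $n_2\ge n_1r\Lambda$, then $\Lambda\Psi\le(\sigma^2+X_{\max}^2)/s$. The $K=1$ term of $\Phi$, together with $R^*\le X_{\max}^2$, then gives $R^*\le C\Phi$.

*6) The closed form.* Suppose $s\le\sqrt r$. For $K\ge s$ the terms of $\Phi$ equal $\bar\epsilon_K^2$ and are nonincreasing. For $K\le\lceil s\rceil$ we have $\log(er/K)\asymp\log r$. Up to constants, we may therefore replace $d_K$ by $K\log r$ and $\epsilon_K$ by $A_*K^{1/2-1/p}$, and let $K$ range over $[1,\infty)$. Then

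$$
\Phi\asymp\sup_K\min\Big\{\bar\epsilon_K^2,\frac{\sigma^2K\log r}s\Big\}+\sup_K\ \bar\epsilon_K^2\min\Big\{1,\frac{K\log r}s\Big\}.
$$

The first supremum is attained at $K=1\vee(A_*^2s/(\sigma^2\log r))^{p/2}$. The second is attained at $K=(A_*/X_{\max})^{2p/(2-p)}$, because $K\epsilon_K^2$ is nonincreasing. Substitution gives (2). ∎

### C. Proof of Theorem IV.1

Constants here may depend on $\delta$ and $\nu$. Put $\eta=\delta/8$ and fix an even integer $b\ge(\nu+5)/\eta$. Write $k=2^h$, $\beta=2^{b-1}$, $M=\beta h$ and $r=2^M=k^\beta$.

*1) The matrix.* Let $u_j=(\cos(2\pi j/3),\sin(2\pi j/3))$ for $j=0,1,2$. For a word $z\in\{0,1,2\}^M$, let $u_z=u_{z_1}\otimes\cdots\otimes u_{z_M}$, a unit vector in $\mathbb R^r$. Let $\mathcal Z$ be the set of words with exactly $h$ twos. Then

$$
rk^{b-2}=(M/h)^h\,2^{M-h}\le|\mathcal Z|\le3^M\le r^2.
$$

Since $u_2=-u_0-u_1$, each $u_z$ with $z\in\mathcal Z$ is a signed sum of $k$ vectors indexed by binary words.

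Let $Q$ be an $r\times r$ Hadamard matrix with random column signs, so that $Q^\top Q=r\,\mathrm{Id}$. By Hoeffding's inequality, some $Qu_z$ has an entry exceeding $2\sqrt M$ in magnitude with probability at most $2\cdot6^Me^{-2M}<1$. Fix signs for which this does not happen, and set $x_z=Qu_z/(4\sqrt M)$. Then $\|x_z\|_\infty\le1/2$ and $\|x_z\|_2^2=r/(16M)$.

The atoms of $D^*$ are the $x_z$ with $z$ binary. The columns of $X^*$ are the $x_z$ with $z\in\mathcal Z$, each repeated $\lceil r^2/|\mathcal Z|\rceil$ times.

*2) No atom is correlated with many columns.* We claim that for every $w\in\mathbb R^r$,

$$
\sum_{z\in\{0,1,2\}^M}\langle w,u_z\rangle^b\le(1+2^{1-b})^M\|w\|_2^b\le k^2\|w\|_2^b.\tag{13}
$$

The second inequality holds because $(1+2^{1-b})^M\le e^h$. We prove the first by induction on the number of tensor factors.

For one factor, $\sum_j\cos^b(\phi-2\pi j/3)$ is a cosine polynomial in $\phi$ with nonnegative coefficients. Its maximum is therefore its value $1+2^{1-b}$ at $\phi=0$. For the inductive step, split $w$ into halves $w_1,w_2$ along the first factor, and put $f_i(z')=\langle w_i,u_{z'}\rangle$. The one-factor case and Minkowski's inequality bound the sum by

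$$
(1+2^{1-b})\sum_{z'}\big(f_1(z')^2+f_2(z')^2\big)^{b/2}\le(1+2^{1-b})\big(\|f_1\|_b^2+\|f_2\|_b^2\big)^{b/2}.
$$

The induction hypothesis, applied to $w_1$ and $w_2$, completes the proof of (13).

Now let $D$ be any dictionary with $r'\le k^\nu r$ atoms $d_l\in[-1,1]^r$. The vectors $w_l=Q^\top d_l/r$ have norm at most one. Put $\mu_z=\max_l|\langle w_l,u_z\rangle|$. By (13), the average of $\mu_z^b$ over $\mathcal Z$ is at most $r'k^2/|\mathcal Z|\le k^{\nu+4-b}$. By Markov's inequality, $\mu_z\le k^{\eta-1}$ for all but a $1/k$ fraction of $\mathcal Z$. For these words and every $a$,

$$
|\langle Da,x_z\rangle|\le4\sqrt M\,k^{\eta-1}\|a\|_1\|x_z\|_2^2.\tag{14}
$$

*3) Proof of (a).* With probability tending to one, each column has at most $s_0=2k^{(2-\delta)/(2-p)}$ sampled entries. Fix such an $S$ and any solution $(\widehat D,\widehat A)$. We construct a feasible pair with the same values on $S$ and a small penalty.

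Let $G$ be an $n_1\times q$ matrix of independent signs, where $q=\lceil8s_0\log(4n_1n_2)\rceil\le r$. For column $j$, let $G_j$ consist of the sampled rows of $G$, and let $v_j$ consist of the sampled entries of $\widehat X$. The matrix Chernoff inequality [21] gives $G_jG_j^\top\succeq(q/2)\mathrm{Id}$, except with probability $s_0e^{-q/(8s_0)}$.

On that event, $a_j=G_j^\top(G_jG_j^\top)^{-1}v_j$ satisfies $G_ja_j=v_j$ and $\|a_j\|_2^2\le2s_0/q\le1$. (Take $a_j=0$ if the column has no samples.) The unsampled rows of $G$ are independent of $a_j$. So each unsampled entry of $Ga_j$ exceeds one in magnitude with probability at most $2e^{-q/(4s_0)}$.

These failure probabilities sum to less than one. Hence some $G$, padded with zero atoms, gives a feasible pair with the same loss as $(\widehat D,\widehat A)$. Hölder's inequality gives $\|a_j\|_p^p\le q^{1-p/2}$. By optimality and $\|\widehat A\|_{\max}\le1$, for large $k$,

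$$
\sum_j\|\widehat a_j\|_1\le\|\widehat A\|_p^p\le n_2q^{1-p/2}\le n_2k^{1-3\eta}.
$$

All but a $k^{-\eta}$ fraction of the columns therefore have $\|\widehat a_j\|_1\le k^{1-2\eta}$. For those that also satisfy (14),

$$
\|\widehat D\widehat a_j-x_z\|_2^2\ge\big(1-8\sqrt M\,k^{-\eta}\big)\|x_z\|_2^2.
$$

All columns of $X^*$ have the same norm and $M=O(\log k)$, so (a) follows.

*4) Proof of (b).* Put $\zeta=k^{-\delta/20}$, so that $\lambda=s\zeta/k$. With probability tending to one, each column has at most $2s$ samples and $\|Y-X^*\|_S^2\le2m$. Comparing a solution with $(D^*,A^*)$ gives

$$
\|Y-\widehat X\|_S^2+\lambda\|\widehat A\|_p^p\le\|Y-X^*\|_S^2+\zeta m\le3m.\tag{15}
$$

In particular, $\|\widehat A\|_p^p\le3n_2k/\zeta$.

Round $\widehat D$ toward zero on the grid of spacing $1/(rm)$, obtaining $D'$. Round $\widehat A$ randomly at step $\theta=(\zeta^3/k)^{1/(2-p)}$, obtaining $Z$. Let $H$ be $\theta D'Z$ clipped to $[-1,1]$.

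By (3) and $\min\{1,u\}\le u^p$, the expected number of nonzero entries of $Z$ is at most $\theta^{-p}\|\widehat A\|_p^p$. Likewise, each entry in column $j$ of $\theta D'Z$ has variance at most $\theta^{2-p}\|\widehat a_j\|_p^p$. By Markov's inequality, some outcome satisfies both

$$
\|Z\|_0\le9n_2k^{2/(2-p)}\zeta^{-4}\qquad\text{and}\qquad\gamma\|H-\widehat X\|_F^2+\|H-\widehat X\|_S^2=O(\zeta^2m).\tag{16}
$$

All matrices $H$ arising in this way lie in a fixed finite set. Since $n_1r\le n_2$, its log-cardinality is $O(n_2k^{2/(2-p)}\zeta^{-4}\log k)=o(\zeta^2m)$.

For a fixed $H$, the quantity $\|Y-H\|_S^2-\|Y-X^*\|_S^2$ has mean $\gamma\|H-X^*\|_F^2$. It is a sum of independent terms whose $j$-th absolute moments are at most $\gamma C^jj!$. By Bernstein's inequality, it deviates from its mean by more than $\zeta m$ with probability at most $2e^{-c\zeta^2m}$. A union bound therefore gives, with probability tending to one,

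$$
\gamma\|H-X^*\|_F^2\le\|Y-H\|_S^2-\|Y-X^*\|_S^2+\zeta m=O(\zeta m).
$$

The last step uses (15), (16) and the triangle inequality. By (16), $\widehat X$ has per-element error $O(\zeta)$. The mean squared entry of $X^*$ is $1/(16M)$ and $\zeta M\to0$, which proves (b). ∎

### D. Proof of Lemma A.1

We first recall a Kashin-type fact [15]. There are absolute constants $M_0\in\mathbb N$ and $C_0$ such that, for every $h$, some $G\in\{\pm1\}^{h\times M_0h}$ has the following property:

$$
\text{every }\omega\in[-1,1]^h\text{ equals }Gy\text{ for some }y\text{ with }\|y\|_\infty\le C_0/\sqrt h.\tag{17}
$$

To verify it, choose $G$ at random. For a unit vector $x$, the Paley–Zygmund and Chernoff inequalities give $\|G^\top x\|_1\ge M_0h/16$, except with probability $e^{-cM_0h}$. With probability at least $1/2$, the operator norm of $G$ is at most $C\sqrt{M_0h}$. For large $M_0$, a union bound over a net of $e^{O(h)}$ unit vectors then gives $\|G^\top x\|_1\ge M_0h\|x\|_2/32$ for all $x$. By duality, $G[-1,1]^{M_0h}$ contains the Euclidean ball of radius $M_0h/32$, which implies (17).

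Set $r_0=16M_0$ and

$$
h=\Big\lceil\frac K{16M_0}\Big\rceil,\qquad L=\Big\lfloor\frac12\log_2\frac r{2M_0h}\Big\rfloor,\qquad d=hL.
$$

Then $cK\le h\le\min\{K,r/(8M_0)\}$. Hence $L\ge1$, $L\ge c\log(er/K)$ and $d\ge c\,d_K$.

Index the rows of $U$ by $(u,t)\in[h]\times[L]$ and its atoms by $(v,z,i)\in[M_0h]\times\{\pm1\}^L\times[2^L]$. Define

$$
U_{(u,t),(v,z,i)}=G_{uv}z_t.
$$

The index $i$ only repeats atoms. There are $M_0h4^L\le r/2$ atoms in all, and we pad with zero atoms.

Given $\omega\in[-1,1]^{h\times L}$, apply (17) to each of its $L$ columns. This gives $\omega_{ut}=\sum_vG_{uv}y_{vt}$ with $|y_{vt}|\le y_0:=C_0/\sqrt h$. Signed binary expansion writes each vector $y_{v\cdot}\in\mathbb R^L$ as $y_0\sum_{j\ge1}2^{-j}z^{(j)}$, with $z^{(j)}\in\{\pm1\}^L$. Collecting equal sign vectors and using subadditivity of $x\mapsto x^p$, we obtain

$$
y_{v\cdot}=\sum_z\alpha_{vz}\,z,\qquad\alpha_{vz}\ge0,\qquad\sum_z\alpha_{vz}^p\le\frac{y_0^p}{2^p-1}.
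$$

If $p<1$, give the atom $(v,z,1)$ the coefficient $\alpha_{vz}$. Then $Ua=\omega$ and $\|a\|_p\le Ch^{1/p-1/2}$, so $a\in w\ell_p(CK^{1/p-1/2})$.

If $p=1$, put $H=\sum_{i\le2^L}1/i\ge L/2$, and give the atom $(v,z,i)$ the coefficient $\alpha_{vz}/(iH)$. Again $Ua=\omega$. For any $x>0$, the number of coefficients of size at least $x$ is at most $\sum_{v,z}\alpha_{vz}/(Hx)\le C\sqrt h/(Lx)$. Hence $a\in w\ell_1(C\sqrt K/\log(er/K))$.

In both cases $a\in w\ell_p(CA_{\max}/\epsilon_K)$. Multiplying by $c\epsilon_K$, with $c$ small enough, proves the lemma. ∎
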